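# Large Deviations for a Kernel Test of Symmetry with Unknown Centre in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a kernel estimator, with bandwidth $a_n$, of a density $f$ on $\mathbb{R}^d$. We study $S_n=\inf_\theta\sup_x|f_n(\theta+x)-f_n(\theta-x)|$, which tests symmetry about an unspecified centre. For $f$ continuous and vanishing at infinity, and a bounded integrable kernel of VC type, we find the exponential rate of $\mathsf P(S_n>\lambda)$ for all $\lambda>0$ outside a countable set. For symmetric $f$ and an even nonnegative kernel, this rate is strictly larger than the known-centre rate function of Xu and Zhou (2015). It equals the rate of $\|f_n-f\|_\infty$ precisely when $\lambda$ does not exceed an explicit critical level. If moreover $\nabla f$ is bounded and uniformly continuous, minimizing over the centre doubles the rate as $\lambda\to0$. At moderate deviation levels $\lambda_n$, the doubling occurs if and only if $\lambda_n/a_n\to\infty$.

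**Keywords:** Symmetry test, unknown centre, kernel density estimator, large deviations, moderate deviations.

**AMS Subject Classification:** 60F10, 62G07, 62G10.

## §1. Introduction and Main Results

Consider independent random vectors $X_1,X_2,\ldots$ in $\mathbb{R}^d$ with a common density $f$. Given a kernel $K$, write $K_a(x)=a^{-d}K(x/a)$ and estimate $f$ by

$$f_n(x)=\frac1n\sum_{i=1}^nK_{a_n}(x-X_i),\qquad\text{where } a_n\to0,\quad \frac{na_n^d}{\log a_n^{-1}}\to\infty. \tag{1.1}$$

Put $M=\|f\|_\infty$, $\psi(t)=\int(e^{tK}-1-tK)$, and

$$I(\lambda)=\sup_{t}\{t\lambda-M\psi(t)\},\qquad J(\lambda)=\sup_t\{t\lambda-M\psi(t)-M\psi(-t)\}. \tag{1.2}$$

For nonnegative kernels, $I$ is the large deviation rate of $\|f_n-f\|_\infty$ at speed $na_n^d$ (Louani, 1998; Gao, 2003). Symmetry about the origin is tested by $T_n=\sup_x|f_n(x)-f_n(-x)|$, whose deviations on the line were studied by Osmoukhina (2001) and He and Gao (2008); see also Berrahou and Louani (2006). Xu and Zhou (2015) proved in $\mathbb{R}^d$ that $T_n$ has rate $J$ when $K\ge0$ and $f$ is even, has a bounded derivative and satisfies $f(0)=0$.

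These results on $T_n$ take the centre as given. We ask what happens when it is not. For a bounded function $G$ on a Euclidean space, set

$$\mathcal A(G)=\inf_s\sup_x|G(x)-G(s-x)|,\qquad S_n=\mathcal A(f_n). \tag{1.3}$$

Here $s/2$ is the candidate centre. Minimizing over the centre goes back to Schuster and Narvarte (1973), who used the empirical distribution function. Milošević and Obradović (2017) computed approximate Bahadur slopes for tests with an estimated centre. We know of no large deviation result for $S_n$.

The rate $J$ is the cost of a bump at a mode together with a dip at its mirror image. This pair does not make $S_n$ large, since moving the centre by a few bandwidths separates it. A single bump may fail too, since it is symmetric about its own position. The answer therefore involves several bumps and two scales. We use the following conditions.

**(A1)** $f$ is continuous and tends to $0$ at infinity.

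**(A2)** $K$ is bounded and integrable, $\int K=1$, and $\{K((x-\cdot)/a):x\in\mathbb{R}^d,a>0\}$ is a measurable VC class.

**(A3)** $f$ is even, and $K$ is even and nonnegative.

**(A4)** $\nabla f$ exists and is bounded and uniformly continuous.

A class bounded by $U$ is called VC, with characteristics $(A_1,A_2)$, if its $L_2(\mu)$ covering number at radius $\varepsilon U$ is at most $(A_1/\varepsilon)^{A_2}$ for all probability measures $\mu$ and $0<\varepsilon<1$. The usual kernels qualify (Nolan and Pollard, 1987). Throughout, $\mathsf P$ may be read as inner or outer probability.

A *configuration* $\Phi$ consists of finitely many distinct *sites* $x_i\in\mathbb{R}^d$ and bounded integrable functions $\phi_i\ge-1$. With $h(u)=(1+u)\log(1+u)-u$ and $g_i=f(x_i)\,K*\phi_i$, define

$$H(\Phi)=\sum_if(x_i)\int h(\phi_i),\qquad F_\Phi(x,z)=f(x)+\sum_i1_{\{x=x_i\}}g_i(z).$$

Thus $F_\Phi$ is a function on $\mathbb{R}^{2d}$, and $z$ measures position on the scale of the bandwidth. Let

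$$\Gamma(\lambda)=\inf\{H(\Phi):\mathcal A(F_\Phi)>\lambda\}. \tag{1.4}$$

**Theorem 1.1** Assume (A1) and (A2). Then $\Gamma$ is finite and nondecreasing, and for every $\lambda>0$,

$$-\Gamma(\lambda)\le\liminf_{n\to\infty}\frac{\log\mathsf P(S_n>\lambda)}{na_n^d}\le\limsup_{n\to\infty}\frac{\log\mathsf P(S_n\ge\lambda)}{na_n^d}\le-\Gamma(\lambda-).$$

In particular, the limit exists and equals $-\Gamma(\lambda)$ for all but countably many $\lambda$.

Theorem 1.1 does not require $f$ to be symmetric. Under the null hypothesis more can be said. Put

$$D(s)=\sup_x|f(x)-f(s-x)|,\qquad \lambda_*=\max\{D(2x):f(x)=M\},\qquad V=M\|K\|_2^2 .$$

A *mode* is a point where $f=M$. An even density is not periodic, so $D(s)>0$ for $s\ne0$. Hence $\lambda_*>0$ exactly when there is a mode other than the origin, as there is if $f(0)=0$.

**Theorem 1.2** Assume (A1)–(A3).

(i) For all $\lambda>0$ we have $\Gamma(\lambda-)\ge I(\lambda)>J(\lambda)$. If $0<\lambda\le\lambda_*$, then $\Gamma(\lambda)=I(\lambda)$ and

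$$\lim_{n\to\infty}\frac1{na_n^d}\log\mathsf P(S_n>\lambda)=-I(\lambda).$$

If $\lambda>\lambda_*$, then $\Gamma(\lambda-)>I(\lambda)$.

(ii) Under (A4), $\Gamma(\lambda)/J(\lambda)\to2$ as $\lambda\to0$.

(iii) Assume (A4), that $0$ is the only mode, and that $f$ is twice differentiable at $0$ with negative definite Hessian $-B$. Let $\kappa=\sup_x\nabla f(x)^{\top}B^{-1}\nabla f(x)$. Then

$$\Gamma(\lambda)=I(\lambda)+\frac{\lambda^3}{8\kappa V}+o(\lambda^3),\qquad\lambda\to0 .$$

(iv) If $d=1$ and $K$ is nonincreasing on $[0,\infty)$, then as $\lambda\to\infty$ we have $I(\lambda)/J(\lambda)\to1$, while all limit points of $\Gamma(\lambda)/J(\lambda)$ lie in $[2,3]$.

For the standard normal density, $\kappa=M/e$ in every dimension.

As $\lambda\to0$, $J(\lambda)\sim\lambda^2/(4V)$ and $I(\lambda)\sim\lambda^2/(2V)$. The next theorem locates the passage between these two constants.

**Theorem 1.3** Assume (A1)–(A4). Let $0<\lambda_n\to0$ and $na_n^d\lambda_n^2/\log a_n^{-1}\to\infty$, and put

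$$\gamma_n=-\frac{\log\mathsf P(S_n>\lambda_n)}{na_n^d\lambda_n^2}.$$

All limit points of $\gamma_n$ lie in $[1/(4V),1/(2V)]$, and

$$\gamma_n\to\frac1{4V}\iff\frac{\lambda_n}{a_n}\to0,\qquad\qquad\gamma_n\to\frac1{2V}\iff\frac{\lambda_n}{a_n}\to\infty .$$

We do not determine the constant when $\lambda_n\asymp a_n$, nor whether $\Gamma$ is continuous on $[\lambda_*,\infty)$.

One consequence is that it can pay to minimize over the centre even when it is known. Compute $p$-values under $f$, and call the limit in probability of $-2(na_n^d)^{-1}\log(p\text{-value})$ the *slope* of a test.

**Corollary 1.1** Assume (A1)–(A4) and the hypotheses of Theorem 1.1 of Xu and Zhou (2015), including $f(0)=0$. Let $q\ne0$ be odd and continuous with $|q|\le f$. Under the alternative $f+\varepsilon q$, the ratio of the slope of $S_n$ to that of $T_n$ tends, as $\varepsilon\to0$, to

$$2\min_{v\in\mathbb{R}^d}\|q-v\cdot\nabla f\|_\infty^2\big/\|q\|_\infty^2 .$$

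This equals $2$ whenever $|q|$ attains its maximum at a mode of $f$.

Our use of the Giné–Guillou inequality follows Gao (2003). The entropy $\int h$ and Poissonization are familiar from local empirical processes (Deheuvels and Mason, 1992; Mason, 2004). Splitting a profile into widely separated pieces is in the spirit of Mukherjee and Varadhan (2016). Here one must also preserve the relations $x_i+x_j=x_k+x_l$ between the pieces, because they decide which pieces a reflection can match.

## §2. Large Deviations

We write $a=a_n$ and often use $|\mathcal A(G)-\mathcal A(G')|\le2\|G-G'\|_\infty$. The first three results also serve §3, so they involve a scale $0<b_n\le1$ with

$$\alpha_n:=na^db_n^2,\qquad \alpha_n/\log a^{-1}\to\infty .$$

Conditions (A1) and (A2) are in force.

We recall the inequality of Giné and Guillou (2001). Let $\mathscr G$ be a measurable VC class bounded by $U$, with variances at most $\sigma^2$, where $0<\sigma<U/2$. Put $Z=\sup_{g\in\mathscr G}|\sum_{i\le n}(g(X_i)-\mathsf Eg(X_i))|$. There are $C,L$ depending only on the characteristics such that

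$$\mathsf P(Z>t)\le L\exp\Big\{-\frac t{LU}\log\Big(1+\frac{tU}{L(\sqrt n\sigma+U\sqrt{\log(U/\sigma)})^2}\Big)\Big\}$$

for all $t\ge C(U\log(U/\sigma)+\sqrt n\sigma\sqrt{\log(U/\sigma)})$.

**Lemma 2.1** Let $\mathscr G_n$ be such classes, with common $U$ and characteristics, and with variances at most $\eta a^d$. The law of the sample may depend on $n$. Then the corresponding suprema satisfy, for every $\varepsilon>0$,

$$\limsup_{n\to\infty}\frac1{\alpha_n}\log\mathsf P(Z_n>\varepsilon b_nna^d)\le-\frac{\varepsilon}{LU}\log\Big(1+\frac{\varepsilon U}{4L\eta}\Big).$$

**Proof** Take $\sigma^2=\eta a^d$ and $t=\varepsilon b_nna^d$. For large $n$, this $t$ is admissible and $U\sqrt{\log(U/\sigma)}\le\sqrt n\sigma$. Now use $\log(1+b_ny)\ge b_n\log(1+y)$ for $y\ge0$. □

**Proposition 2.1** Given $\ell,\varepsilon>0$, there are constants $\delta,C>0$ and events $\Omega_n$ with $\limsup\alpha_n^{-1}\log\mathsf P(\Omega_n^c)\le-\ell$ on which the following holds. There is a function $w_n=\sum_{i\le k}\zeta_i1_{Q_i}$, where $k\le C$ and the $Q_i$ are disjoint cubes of side $\delta a$ in $\{|x|\le C\}$, such that

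$$\|f_n-\mathsf Ef_n-K_a*w_n\|_\infty\le\varepsilon b_n,\qquad \delta^d\sum_im_ih(\zeta_i/m_i)\le\ell b_n^2 . \tag{2.1}$$

Here $m_i>0$ is the mean of $f$ over $Q_i$, $\zeta_i\ge-m_i$, and $|\zeta_i|\le Cb_n$.

**Proof** Partition $\mathbb{R}^d$ into grid cubes $Q$ of side $\delta a$. Let $N_Q$ be the number of observations in $Q$, let $\mu_Q=\mathsf EN_Q$, and let $\zeta$ be the function equal to $(N_Q-\mu_Q)/(n|Q|)$ on $Q$. Cubes with $\mu_Q=0$ may be ignored. Put $\varepsilon'=\varepsilon/(1+\|K\|_1)$.

Let $\Pi$ denote averaging over grid cubes, and $k_x=K((x-\cdot)/a)$. Since $\Pi$ is a Markov kernel, $\|\Pi g\|_{L_2(\mu)}\le\|g\|_{L_2(\mu\Pi)}$. So $\{k_x-\Pi k_x\}$ is a VC class bounded by $2\|K\|_\infty$, with characteristics independent of $n$ and $\delta$. By Jensen's inequality,

$$\int(k_x-\Pi k_x)^2f\le 2^dMa^d\sup_{|u|_\infty\le\delta}\|K-K(\cdot+u)\|_2^2 .$$

The last supremum tends to $0$ with $\delta$. By Lemma 2.1 we can fix $\delta$ so that

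$$\|f_n-\mathsf Ef_n-K_a*\zeta\|_\infty\le\varepsilon'b_n$$

outside an event of probability at most $e^{-\ell\alpha_n}$, for large $n$.

Call $Q$ *active* if $|\zeta|>\varepsilon'b_n$ on $Q$. Apply Lemma 2.1 to the indicators of the cubes not contained in $\{|x|\le r\}$. By (A1), for large $r$ none of them is active, outside another such event.

Let $Y_Q=\mu_Qh(N_Q/\mu_Q-1)$. From

$$h(u)\ge\frac{u^2}{2(1+|u|)} \tag{2.2}$$

we get $Y_Q\ge c\alpha_n$ for active $Q$, with $c=c(\varepsilon',\delta,M)>0$. Suppose the sum of $Y_Q$ over active cubes exceeds $\ell\alpha_n$. Then so does the sum over some set of at most $k_0=\lfloor\ell/c\rfloor+1$ cubes. There are $O(a^{-dk_0})$ such sets in $\{|x|\le r\}$.

Fix one set. Its total probability is at most $1/2$ for large $n$. Represent the multinomial law by conditioned Poisson variables and use Stirling's formula. This shows that the joint law of its counts is at most an absolute constant times that of independent Poisson variables with means $\mu_Q$. For a Poisson count, Chernoff's bound gives $\mathsf P(Y_Q\ge y)\le2e^{-y}$, and hence $\mathsf Ee^{\beta Y_Q}\le2/(1-\beta)$ for $0<\beta<1$. The union bound is therefore $O(a^{-dk_0}e^{-\beta\ell\alpha_n})$ for every $\beta<1$.

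Let $\Omega_n$ be the complement of these three exceptional events, and let $w_n$ be $\zeta$ restricted to the active cubes. Then $\|K_a*(\zeta-w_n)\|_\infty\le\|K\|_1\varepsilon'b_n$, so (2.1) holds, with $k\le k_0$. The bound on $|\zeta_i|$ follows from (2.1) and (2.2). □

**Lemma 2.2** Let $\varphi_n\ge-1$ satisfy $\|\varphi_n\|_\infty=O(b_n)$ and vanish outside a set of volume $O(a^d)$. If $\liminf b_n^{-1}\mathcal A(K_a*(f+f\varphi_n))>t$, then

$$\liminf_{n\to\infty}\frac1{\alpha_n}\log\mathsf P(S_n>tb_n)\ge-\limsup_{n\to\infty}\frac1{a^db_n^2}\int fh(\varphi_n).$$

**Proof** Let $\mathsf Q$ be the law of a sample of size $n$ from the density $p_n=f(1+\varphi_n)/c_n$, where $c_n=1+\int f\varphi_n\to1$. By Lemma 2.1, $E=\{\|f_n-K_a*p_n\|_\infty\le\varepsilon b_n\}$ satisfies $\mathsf Q(E)\to1$. For small $\varepsilon$ and large $n$ we have $E\subset\{S_n>tb_n\}$. The relative entropy is

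$$\mathrm{KL}(\mathsf Q|\mathsf P)=n\Big(c_n^{-1}\int fh(\varphi_n)+1-c_n^{-1}-\log c_n\Big)\le \frac n{c_n}\int fh(\varphi_n).$$

Conclude by the entropy inequality $\log\mathsf P(E)\ge-(\mathrm{KL}(\mathsf Q|\mathsf P)+\log2)/\mathsf Q(E)$. □

Now let $F(x,z)=f(x)+\sum_i1_{\{x=x_i\}}g_i(z)$, with distinct $x_i$ and continuous $g_i$ vanishing at infinity. Every $F_\Phi$ has this form. Given $s$, define $i'$ by $x_i+x_{i'}=s$, and put $g_{i'}=0$ if there is no such index. Then

$$\sup_{x,z}|F(x,z)-F(s-x,u-z)|=\max\Big\{D(s),\ \max_i\sup_z\big|f(x_i)-f(s-x_i)+g_i(z)-g_{i'}(u-z)\big|\Big\}. \tag{2.3}$$

Call $s$ *generic* if it is not of the form $x_i+x_j$.

**Lemma 2.3** Let $\omega$ be the modulus of continuity of $f$, and let $|y_i^n-x_i|\le\rho$. Suppose that, for all $i,j,k,l$, the vector $y_i^n+y_j^n-y_k^n-y_l^n$ vanishes if $x_i+x_j=x_k+x_l$, and has norm $\gg a_n$ otherwise. Then $F_n(x)=f(x)+\sum_ig_i((x-y_i^n)/a_n)$ satisfies

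$$\limsup_{n\to\infty}|\mathcal A(F_n)-\mathcal A(F)|\le2\omega(3\rho).$$

**Proof** By uniform approximation we may assume that the $g_i$ have compact support. Consider sequences $s_n$ of two types.

(a) $s_n=y_k^n+y_l^n+a_nu_n$ with $u_n\to u$. Put $s=x_k+x_l$.

(b) $s_n$ is at distance $\gg a_n$ from every $y_i^n+y_j^n$. Take generic $s=s(n)$ with $|s-s_n|\to0$, and $u=0$.

In both cases $(s_n-y_i^n-y_j^n)/a_n$ tends to $u$ if $j=i'$, and to infinity otherwise. Also $|y_i^n-y_j^n|\gg a_n$ for $i\ne j$. Hence at $x=y_i^n+a_nz$, uniformly for bounded $z$,

$$F_n(x)-F_n(s_n-x)=f(y_i^n)-f(s_n-y_i^n)+g_i(z)-g_{i'}(u-z)+o(1).$$

The left side changes sign under $x\mapsto s_n-x$. Outside balls of radius $O(a_n)$ about the points $y_i^n$ and $s_n-y_i^n$, it equals $f(x)-f(s_n-x)$. Since $|s_n-s|\le2\rho+o(1)$, it follows that $\sup_x|F_n(x)-F_n(s_n-x)|$ differs from (2.3) by at most $2\omega(3\rho)+o(1)$.

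Every sequence has a subsequence of type (a) or (b), which bounds $\mathcal A(F_n)$ from below. Conversely, each $(s,u)$ with $s$ nongeneric arises in (a), and each generic $s$ is the limit of a sequence of type (b). This gives the bound from above. □

The next lemma says that, under (A3), a configuration of cost close to $I(\lambda)$ is essentially one symmetric bump or dip. Let $t_\lambda>0$ solve $M\psi'(t)=\lambda$, so that $I(\lambda)=t_\lambda\lambda-M\psi(t_\lambda)$ and $I'(\lambda)=t_\lambda$.

**Lemma 2.4** Assume (A3), and let $0<\lambda\le\lambda_1$. Suppose $\mathcal A(F_\Phi)>\lambda$, and put $\Delta=H(\Phi)-I(\lambda)$. Then $H(\Phi)\ge I(\|g_i\|_\infty)$ for all $i$, and $\Delta\ge0$. If $\Delta\le1$, there are a site, say $x_1$, and a sign $\sigma$ such that

$$(M-f(x_1))\psi(t_\lambda)\le\Delta,\qquad D(2x_1)\ge\lambda-C\sqrt\Delta, \tag{2.4}$$

$$\sigma g_1\ge-C\sqrt\Delta,\qquad \|g_i\|_\infty\le C\sqrt\Delta\quad(i\ne1), \tag{2.5}$$

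where $C$ depends only on $M$, $K$ and $\lambda_1$.

**Proof** The inequality $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$, with $p=1+u$ and $q=e^y$, reads

$$h(u)\ge yu-(e^y-1-y)+(\sqrt{1+u}-e^{y/2})^2. \tag{2.6}$$

Integrate it with $u=\phi_i$ and $y=\pm tK(z-\cdot)$, and use $\psi(-t)\le\psi(t)$ for $t\ge0$. This shows that site $i$ costs at least $I(\|g_i\|_\infty)$.

Letting generic $s$ tend to $0$ in (2.3) gives $\max_i\|g_i\|_\infty>\lambda$. A common translation of the $\phi_i$ changes neither $H$ nor $\mathcal A$. So we may assume $\sigma g_1(0)>\lambda$ for some sign $\sigma$. Put $m=f(x_1)$, $t=t_\lambda$ and $\chi=\sqrt{1+\phi_1}-e^{\sigma tK/2}$. Using (2.6) at $x_1$ with $y=\sigma tK$, we obtain

$$\Delta\ge(M-m)\psi(t)+m\|\chi\|_2^2+\sum_{i\ne1}I(\|g_i\|_\infty).$$

This gives $\Delta\ge0$ and the first bound in (2.4). It also gives the second bound in (2.5), since $I(y)\ge c\min(y,y^2)$ for $y\ge0$.

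Next, $\phi_1-(e^{\sigma tK}-1)=\chi^2+2\chi e^{\sigma tK/2}$. Hence $g_1$ is uniformly within $C\sqrt\Delta$ of $mK*(e^{\sigma tK}-1)$, which is even and has sign $\sigma$. This proves the first bound in (2.5). Finally, (2.3) with $(s,u)=(2x_1,0)$ yields $\lambda<D(2x_1)+C\sqrt\Delta$. □

**Proof of Theorem 1.1** Take $b_n=1$. Monotonicity of $\Gamma$ is clear. For finiteness, take two sites where $f>0$, and $\phi_i\ge0$ scaled so that

$$\|g_1\|_\infty=\lambda+M+1,\qquad\|g_2\|_\infty=2(\lambda+M+1). \tag{2.7}$$

In (2.3), use $i=1$ if $s=2x_2$ and $i=2$ otherwise. This gives $\mathcal A(F_\Phi)\ge\lambda+1$.

For the lower bound, let $\mathcal A(F_\Phi)>\lambda$. Truncating the $\phi_i$ to a large ball preserves this and does not increase $H$. Put $\varphi_n=\sum_i\phi_i((\cdot-x_i)/a)$. Then $K_a*(f+f\varphi_n)=F_n+o(1)$ uniformly, with $F_n$ as in Lemma 2.3 and $y_i^n=x_i$. Also $a^{-d}\int fh(\varphi_n)\to H(\Phi)$. Lemmas 2.2 and 2.3 give the bound.

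For the upper bound, fix $0<\lambda'<\lambda$ and $0<\ell<\Gamma(\lambda')$; if there are none, there is nothing to prove. Apply Proposition 2.1 with $\varepsilon=(\lambda-\lambda')/4$. It suffices to show that $\Omega_n$ and $\{S_n\ge\lambda\}$ are eventually disjoint. Suppose they are not. Since $\|\mathsf Ef_n-f\|_\infty\to0$, along a subsequence there are functions $w_n$ as in the proposition with

$$\mathcal A(f+K_a*w_n)\ge\lambda-2\varepsilon-o(1). \tag{2.8}$$

Write $Q_i=c_i^n+a[0,\delta)^d$. Passing to a subsequence, we may assume that $k$ is fixed and that $c_i^n\to c_i$, $\zeta_i^n\to\zeta_i$ and $m_i^n\to m_i=f(c_i)$. If $m_i=0$, then (2.1) forces $\zeta_i=0$. We discard such cubes, which does not affect (2.8).

Consider the finitely many linear maps $\Lambda(y)=y_i+y_j-y_p-y_q$ on $(\mathbb{R}^d)^k$. Along a further subsequence, each $|\Lambda(c^n)|/a_n$ is either bounded or tends to infinity. Let $y^n$ be the orthogonal projection of $c^n$ onto the common kernel of the maps of the first kind. Then $c^n-y^n=O(a_n)$, so we may assume $(c_i^n-y_i^n)/a_n\to z_i$.

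Fix a large $n_0$ in the subsequence and put $x_i=y_i^{n_0}$. Maps of the first kind vanish at $x$ and at all $y^n$. Maps of the second kind do not vanish at $x$, and satisfy $|\Lambda(y^n)|\gg a_n$. Group the indices according to the value of $x_i$; the grouping does not depend on $n_0$. Within a group, the points $y_i^n$ coincide, the numbers $m_i$ have a common value $m$, and the open cubes $z_i+(0,\delta)^d$ are disjoint. Attach to the site of the group the function

$$\phi=\sum_{i\text{ in the group}}(\zeta_i/m)\,1_{z_i+(0,\delta)^d}\ge-1 .$$

This defines a configuration $\Phi_{n_0}$. Uniformly and up to $o(1)$, $K_a*w_n$ is the sum over the groups of $m(K*\phi)((\cdot-y_i^n)/a)$. So Lemma 2.3 applies, with $\rho\to0$ as $n_0\to\infty$. Moreover $f(x_i)\to m_i$ as $n_0\to\infty$. By (2.8) and (2.1),

$$\liminf_{n_0\to\infty}\mathcal A(F_{\Phi_{n_0}})\ge\lambda-2\varepsilon>\lambda',\qquad\lim_{n_0\to\infty}H(\Phi_{n_0})\le\ell .$$

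This contradicts $\ell<\Gamma(\lambda')$. □

**Proof of Theorem 1.2** At a site where $f=m>0$, a *bump of height* $y$ is $\phi=e^{tK}-1$ with $m\psi'(t)=y$. Its cost is $(m/M)I(yM/m)$. Its profile satisfies $0\le g\le g(0)=y$, by Hölder's inequality applied to each term of the exponential series.

(i) Lemma 2.4 and the continuity of $I$ give $\Gamma(\lambda-)\ge I(\lambda)$. Also $I>J$, since $\psi(-t)>0$ for $t>0$.

Let $0<\lambda\le\lambda_*$. Choose a mode $x_1$ with $D(2x_1)=\lambda_*$, and a point $x_2$ with $f(x_2)-f(2x_1-x_2)=\lambda_*$. Place bumps of heights $\lambda+2\varepsilon$ and $\varepsilon$ at $x_1$ and $x_2$. In (2.3), use $i=2$ if $s=2x_1$ and $i=1$ otherwise. This gives $\mathcal A(F_\Phi)\ge\lambda+\varepsilon$. Letting $\varepsilon\to0$ yields $\Gamma(\lambda)=I(\lambda)$, and Theorem 1.1 gives the limit.

Conversely, suppose $\Gamma(\lambda-)=I(\lambda)$. Apply Lemma 2.4 to nearly optimal configurations at levels increasing to $\lambda$. Then $\Delta\to0$. By (2.4), the sites $x_1$ accumulate at a mode $x$ with $D(2x)\ge\lambda$. Hence $\lambda\le\lambda_*$.

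(ii) Suppose $D(2x_1)>\lambda$ and $m=f(x_1)>0$. By (2.3), a single bump at $x_1$ of any height above $\lambda+M-m$ makes $\mathcal A(F_\Phi)>\lambda$. Hence

$$\Gamma(\lambda)\le I\Big(\frac Mm(\lambda+M-m)\Big). \tag{2.9}$$

Under (A4), $\|s\|_f:=\sup_x|s\cdot\nabla f(x)|$ is a norm, and $D(s)=\|s\|_f+o(|s|)$ as $s\to0$. If $\lambda_*>0$, then (ii) follows from (i). Otherwise $0$ is the only mode. Take $x_1=\lambda v$ with $\|v\|_f=1$. Then $M-m=o(\lambda)$, so $I(\lambda)\le\Gamma(\lambda)\le I(\lambda+o(\lambda))$, which proves (ii).

(iii) Let $|x|_B^2=x^\top Bx$. Then $\max_{|v|_B=1}\|v\|_f=\sqrt\kappa$; let $v$ be a maximizer. Fix $0<\eta<1$ and apply (2.9) with $x_1=(1+\eta)\lambda v/(2\sqrt\kappa)$. Here $M-m\sim(1+\eta)^2\lambda^2/(8\kappa)$. Since $I'(\lambda)\sim\lambda/V$, letting $\eta\to0$ gives the upper bound.

For the lower bound, take $\Phi$ with $\mathcal A(F_\Phi)>\lambda$ and $H(\Phi)\le\Gamma(\lambda)+\lambda^4$. Then $\Delta=O(\lambda^3)$, while $\psi(t_\lambda)\asymp\lambda^2$. So (2.4) gives $x_1\to0$ and

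$$r:=|x_1|_B\ge r_0:=(1-\eta)\lambda/(2\sqrt\kappa)$$

for small $\lambda$. Put $s_0=\sigma r_0x_1/r$. Near $0$, the derivative of $t\mapsto f(tx_1/r)$ is $-(1+o(1))t$. For either sign, therefore,

$$\sigma\big(f(x_1-s_0)-f(x_1)\big)\ge(1-o(1))r_0^2/2 .$$

Choose a generic $s$ with $|s-s_0|\le\lambda^3$, so that $D(s)\le\lambda/2$ for small $\lambda$. By (2.5), the only term of (2.3) that can exceed $\lambda$ is the one with $i=1$, and it can do so only with sign $\sigma$. Thus

$$\|g_1\|_\infty\ge\lambda+(1-o(1))r_0^2/2 .$$

Now use $H(\Phi)\ge I(\|g_1\|_\infty)$ and let $\eta\to0$.

(iv) Let $K_0=K(0+)$. As $t\to\infty$, we have $t^{-1}\log\psi(t)\to K_0$ and $\psi(-t)\le t$. Hence $I(\lambda)\sim J(\lambda)\sim\lambda\log\lambda/K_0$. Two bumps with the heights (2.7) cost $(3+o(1))\lambda\log\lambda/K_0$, which gives the upper bound.

Conversely, let $\mathcal A(F_\Phi)>\lambda$ and $T=\varepsilon\lambda>e$. Let $\nu_i$ be the measure with density $f(x_i)\phi_i1_{\{\phi_i>T\}}$. Regard $\nu=\sum_i\delta_{x_i}\otimes\nu_i$ as a measure on $\mathbb{R}^2$, of total mass $|\nu|$. Then $H(\Phi)\ge|\nu|(\log T-1)$. Also $F_\Phi$ is uniformly within $M(1+T)$ of

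$$\tilde F(x,z)=\sum_i1_{\{x=x_i\}}K*\nu_i(z).$$

Reflect about a median $(x_*,z_*)$ of $\nu$ in the lexicographic order. For $x\ne x_*$ we have $0\le\tilde F(x,z)\le K_0|\nu|/2$. For $x=x_*$, the function $t\mapsto K(z-t)-K(2z_*-z-t)$ is nonnegative on one side of $z_*$ and nonpositive on the other. Hence $\mathcal A(\tilde F)\le K_0|\nu|/2$, and

$$H(\Phi)\ge2K_0^{-1}\big(\lambda-2M(1+T)\big)(\log T-1).$$

Let $\lambda\to\infty$ and then $\varepsilon\to0$. □

**Proof of Corollary 1.1** Under $f_\varepsilon=f+\varepsilon q$, Lemma 2.1 gives $T_n\to2\varepsilon\|q\|_\infty$ and $S_n\to\mathcal A(f_\varepsilon)$ in probability. As $\lambda_*>0$, the slopes for small $\varepsilon$ are $2J(2\varepsilon\|q\|_\infty)$ and $2I(\mathcal A(f_\varepsilon))$, by the theorem of Xu and Zhou and Theorem 1.2(i).

Since $D(s)\ge c\min(|s|,1)$, only $s=\varepsilon v$ with bounded $v$ matter in $\mathcal A(f_\varepsilon)$. For these, uniformly,

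$$f_\varepsilon(x)-f_\varepsilon(s-x)=\varepsilon\big(v\cdot\nabla f(x)+2q(x)\big)+o(\varepsilon).$$

The formula follows from $I\sim2J$ at $0$. The last assertion holds because $\nabla f$ vanishes at a mode. □

## §3. Moderate Deviations

Assume the hypotheses of Theorem 1.3, and take $b_n=\lambda_n$. In the two lemmas we work along a subsequence on which $\tau_n:=\lambda_n/a_n\to\tau$ and $\gamma_n\to\gamma$, with limits in $[0,\infty]$. Put $R=\|K\|_2^2$, so that $V=MR$.

The function $\bar f_n=K_a*f$ is even, and $\nabla\bar f_n\to\nabla f$ uniformly. Hence, uniformly in $x$,

$$\bar f_n(x)-\bar f_n(s-x)=s\cdot\nabla f(x)+o(|s|)\qquad(n\to\infty,\ s\to0). \tag{3.1}$$

Moreover, $D$ is bounded away from zero outside any neighbourhood of $0$. So for some $c>0$ and all large $n$,

$$\sup_x|\bar f_n(x)-\bar f_n(s-x)|\ge c\min(|s|,1). \tag{3.2}$$

**Lemma 3.1** We have $\gamma\le1/(2V)$, with strict inequality if $\tau<\infty$. If $\tau=0$, then $\gamma\le1/(4V)$.

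**Proof** Let $p,q\ge0$ be bounded and compactly supported, with $K*p\le2$ and $K*q\le2$. Choose $x_n$ tending to a mode with $|x_n|/(a_n+\lambda_n)\to\infty$, and put

$$\varphi_n(x)=\frac{\lambda_n}M\Big[p\Big(\frac{x-x_n}a\Big)-q\Big(\frac{x+x_n}a\Big)\Big].$$

Then $G_n=K_a*(f+f\varphi_n)$ satisfies, uniformly,

$$G_n(x)=\bar f_n(x)+\lambda_n\Big[K*p\Big(\frac{x-x_n}a\Big)-K*q\Big(\frac{x+x_n}a\Big)+o(1)\Big].$$

By (3.2), there is $C_0$, independent of $p$ and $q$, such that $\sup_x|G_n(x)-G_n(s-x)|\ge2\lambda_n$ for $|s|>C_0\lambda_n$ and large $n$. For $|s|\le C_0\lambda_n$, (3.1) and $\nabla f(x_n)\to0$ give, uniformly in $s$,

$$G_n(x_n)-G_n(s-x_n)=\lambda_n\big[K*p(0)+K*q(s/a)+o(1)\big].$$

Lemma 2.2 now yields

$$K*p(0)+\inf_{|u|\le C_0\tau}K*q(u)>1\quad\Longrightarrow\quad\gamma\le\frac{\|p\|_2^2+\|q\|_2^2}{2M}.$$

By truncation, compact support may be replaced by integrability. Take $p=(1-\beta+\eta)K/R$ and $q=\beta q_0$, and let $\eta\downarrow0$.

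The choice $\beta=0$ gives $\gamma\le1/(2V)$. If $\tau=0$, the choice $\beta=1/2$, $q_0=K/R$ gives $\gamma\le1/(4V)$. If $\tau<\infty$, let $q_0$ be twice the indicator of a ball so large that $K*q_0\ge1$ on $\{|u|\le C_0\tau\}$. Then, for small $\beta>0$,

$$\gamma\le\frac{(1-\beta)^2}{2V}+\frac{\beta^2\|q_0\|_2^2}{2M}<\frac1{2V}.\qquad\square$$

**Lemma 3.2** We have $\gamma\ge1/(4V)$, with strict inequality if $\tau>0$. If $\tau=\infty$, then $\gamma\ge1/(2V)$.

**Proof** For every $\ell>\gamma$ and $\varepsilon>0$, the event $\Omega_n$ of Proposition 2.1 meets $\{S_n>\lambda_n\}$ for large $n$. Choose an outcome in the intersection, and put $W_n(z)=w_n(az)/\lambda_n$ and $G_n=K*W_n$. Let $\ell\downarrow\gamma$ and $\varepsilon\downarrow0$ along a diagonal subsequence. By (2.1) and (2.2), there are $\varepsilon_n\downarrow0$ with

$$\int\frac{W_n(z)^2}{f(az)+\varepsilon_n}\,\mathrm dz\le2\gamma+o(1),\qquad\text{so that}\quad\|W_n\|_2^2\le2M\gamma+o(1). \tag{3.3}$$

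By (2.1) and (3.1), every bounded sequence $v_n$ satisfies

$$\sup_z\big|v_n\cdot\nabla f(az)+G_n(z)-G_n(\tau_nv_n-z)\big|\ge1-o(1). \tag{3.4}$$

Taking $v_n=0$ gives points $z_n$ with $\langle W_n,e_n\rangle\ge1-o(1)$, where $e_n=K(z_n-\cdot)-K(-z_n-\cdot)$. As $K\ge0$, we have $e_n^2\le K(z_n-\cdot)^2+K(-z_n-\cdot)^2$. Also $f$ is even and uniformly continuous. So (3.3) and the Cauchy–Schwarz inequality give

$$1-o(1)\le4\gamma Rf(az_n). \tag{3.5}$$

Hence $\gamma\ge1/(4V)$.

Next let $\tau=\infty$, and suppose $\gamma<1/(2V)$. By (3.3), $\|G_n\|_\infty\le\sqrt R\,\|W_n\|_2\le1-3\eta$ for some $\eta>0$ and large $n$. Let $E_n=\{z:|G_n(z)|>\eta\}$. Choose $r$ so large that the part of $K$ outside $\{|y|\le r\}$ contributes at most $\eta/2$ to $|G_n|$. Then $\int_{|y-z|\le r}W_n(y)^2\,\mathrm dy\ge\eta^2/(4R)$ for every $z\in E_n$. So $E_n$ is covered by a bounded number of balls of radius $2r$, and $E_n+E_n$ has bounded volume.

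Since $\tau_n\to\infty$, we can choose $v_n$ with $\|v_n\|_f\le\eta$ and $\tau_nv_n\notin E_n+E_n$. For each $z$, at least one of $z$ and $\tau_nv_n-z$ then lies outside $E_n$. The left side of (3.4) is thus at most $\eta+(1-3\eta)+\eta<1$, a contradiction.

Finally, let $0<\tau<\infty$, and suppose $\gamma=1/(4V)$. By (3.5), $f(az_n)\to M$, and therefore $\nabla f(\pm az_n)\to0$. We have $\|W_n\|_2^2\le1/(2R)+o(1)$ and $\|e_n\|_2^2\le2R$. Expanding the square gives $\|W_n-e_n/(2R)\|_2\to0$. Hence, uniformly,

$$G_n(z)=\tfrac12\big[\varrho(z-z_n)-\varrho(z+z_n)\big]+o(1),\qquad\varrho=K*K/R .$$

The function $\varrho$ is continuous, vanishes at infinity, takes values in $[0,1]$, and equals $1$ only at $0$. Fix $v$ with $\|v\|_f=1/2$. Since $\tau v\ne0$,

$$\varrho_1:=\tfrac12\sup_y\{\varrho(y)+\varrho(\tau v-y)\}<1 .$$

Up to $o(1)$, $G_n(z)-G_n(\tau_nv-z)$ is a difference of two numbers in $[0,\varrho_1]$. For a large fixed $r$, its modulus is at most $1/4$ when $z$ is farther than $r$ from both $z_n$ and $-z_n$. For the remaining $z$, we have $v\cdot\nabla f(az)=o(1)$. So the left side of (3.4), with $v_n=v$, is at most $\max(\varrho_1,3/4)+o(1)$. This is again a contradiction. □

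**Proof of Theorem 1.3** Every subsequence has a further subsequence along which $\tau_n$ and $\gamma_n$ converge. By Lemmas 3.1 and 3.2, the limits satisfy $\gamma=1/(4V)$ if $\tau=0$, $\gamma=1/(2V)$ if $\tau=\infty$, and $1/(4V)<\gamma<1/(2V)$ if $0<\tau<\infty$. All assertions follow. □
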